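# Matching the Best Fixed-Dimensional Bipartite Embedding in Top-N Recall at Constant Average Degree

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Given a bipartite graph on users $U$ and items $V$, *top-$N$ recommendation* hides a random part of the edges and asks for $N$ items per user that recover as many hidden edges as possible. Bipartite network embeddings are judged on this task, but their guarantees usually concern the reconstruction of a proximity matrix.

This paper gives a guarantee for the task itself. Let $n=|U|+|V|$ and $\beta=|V|/N\ge2$. For every dimension $k$ and error $\epsilon$, our algorithm CARE comes within $\epsilon$, in expectation, of the held-out recall of the best $k$-dimensional embedding, with lists of the same length. It needs only that the average degree exceed a constant depending on $k$ and $\epsilon$. This constant is independent of both $n$ and $N$, and no generative model, margin or precision bound is assumed. The running time is $\exp(\beta^{C})\cdot\mathrm{poly}(n)$ with $C=C(k,\epsilon)$, which is polynomial whenever the lists are a fixed fraction of the catalogue.

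We also prove a lower bound of the same form for two restricted classes of algorithms. At any constant degree, competing with 58-dimensional embeddings requires distinguishing two graph distributions that agree on all polynomials of degree $\beta^{\Omega(1)}$. The associated equations resist sum-of-squares refutation up to degree $\beta^{\Omega(1)}/\log n$.

**KEYWORDS:** Bipartite Graphs; Network Embedding; Top-$N$ Recommendation; Agnostic Learning

## 1 INTRODUCTION

Purchases, ratings and clicks form bipartite graphs, and bipartite network embedding (BNE) is a standard way to recommend from them [12, 32]. Each node receives a short vector, and each user is shown the $N$ items with the largest dot products.

Yang, Shi, Huang and Xiao [32] compute such vectors by an eigen-decomposition of a multi-hop similarity matrix. They train on 60% of the edges and test on the rest. Their method, GEBE, beats a wide range of trained models in almost all of these tests. Their theorems, however, bound a reconstruction loss, and do not say how far the resulting lists are from the best that an embedding could give. This suggests the following question.

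> *On an arbitrary sparse bipartite graph, can an efficient algorithm recommend as well as the best $k$-dimensional embedding?*

Two kinds of answer are known. Exhaustive search over embeddings generalizes from few edges, by a counting argument [28], but takes time exponential in the number of nodes. Convex relaxations are efficient, but their bounds depend on a norm of the target matrix [16, 29], and small dimension does not imply small norm [15].

The difficulty increases with the *selectivity* $\beta=|V|/N$. Selective lists depend on fine details of the embedding, while each user still supplies only a few edges. One might therefore expect an efficient algorithm to need a degree that grows with $\beta$. We show that it does not: the whole cost of selectivity can be moved into the running time.

In summary, our contributions are as follows.

- We present CARE, which matches the recall of the best $k$-dimensional embedding up to $\epsilon$ on every graph with at least $C_k\epsilon^{-(4k+9)}n$ edges. It runs in time $\exp(\beta^{C(k,\epsilon)})\,\mathrm{poly}(n)$ (Theorem 3.1). To our knowledge, no earlier algorithm was shown to work at one degree for all $\beta$ while running in polynomial time for each fixed $\beta$.
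- With other constants, the guarantee covers cosine, distance and fixed-size ReLU decoders.
- We give evidence that exponential dependence on a power of $\beta$ is necessary at constant degree, through unconditional low-degree and sum-of-squares lower bounds in dimension 58 (Theorem 3.2).

The results are theoretical, and we report no experiments. The constants are very large, and CARE is not efficient for lists of ten items. Its output combines many embeddings. The lower bound does not apply to all algorithms.

## 2 PROBLEM FORMULATION

### 2.1 Preliminaries

Let $G=(U,V,E)$ be an unweighted bipartite graph, and let $d=|E|/n$. Matrices are written in bold and, like distributions on pairs, are indexed by $U\times V$. We write $\circ$ for the entrywise product and $\langle\cdot,\cdot\rangle$ for the entrywise inner product. Inequalities and scalar functions act entrywise, and $\mathrm{clip}(x)=\min(1,\max(0,x))$.

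The *max-norm* $\|\mathbf X\|_{\max}$ is the least $B$ such that $\mathbf X[u,v]=B\,(x_u\cdot y_v)$ for vectors of length at most 1. Table 1 collects the main notation.

**Table 1: Frequently used notations.**

| Notation | Description |
|---|---|
| $n,\ d$ | Number of nodes, and number of edges per node |
| $S,\ S'$ | Training edges and test edges |
| $\mu_S,\ \mu_{S'}$ | Uniform distributions on $S$ and $S'$ |
| $N,\ \beta$ | List length, and number of items divided by $N$ |
| $\mathcal R(k,t)$ | Benchmark class (Section 2.3) |
| $\Pi,\ \mathcal T(\Pi)$ | A partition and its tables (Section 4.1) |

### 2.2 Top-N Recommendation

We use the split of [32]. The training set $S$ is a uniformly random subset of $E$ of size $\lfloor0.6|E|\rfloor$, and $S'=E\setminus S$. A matrix $\mathbf P$ is *feasible* if $0\le\mathbf P\le1$ and

$$\sum_{v:\,(u,v)\notin S}\mathbf P[u,v]\le N\qquad\text{for every }u\in U. \tag{1}$$

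Thus training edges do not use up places in a list. The *recall* of $\mathbf P$ is $\langle\mu_{S'},\mathbf P\rangle$. A recommender sees $U,V,S,N$ and returns a feasible 0/1 matrix. Throughout, $\beta\ge2$.

### 2.3 The Benchmark

A *$k$-test* is a 0/1 matrix with entries $\mathbb 1[x_u\cdot y_v>\theta_u]$, where $x_u,y_v\in\mathbb R^k$ and $\theta_u\in\mathbb R$ are arbitrary. Let $\mathcal R(k,t)$ consist of the matrices obtained by applying one Boolean function entrywise to $t$ such tests.

In the absence of ties, the top-$N$ lists of a $k$-dimensional embedding are given by a feasible member of $\mathcal R(k,1)$. The same holds for cosine similarity. Ranking by Euclidean distance gives a member of $\mathcal R(k+1,1)$. Ranking by a ReLU network of fixed size on $(x_u,y_v)$ gives a member of $\mathcal R(k,t)$ for a constant $t$. We define

$$\mathrm{OPT}_{k,t}=\max\{\langle\mu_{S'},\mathbf R\rangle:\ \mathbf R\in\mathcal R(k,t)\text{ feasible}\}.$$

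The benchmark is chosen with knowledge of the test edges. It therefore dominates every method of training such an embedding.

## 3 SOLUTION OVERVIEW

Our main result is the following. All proofs appear in Appendix A.

**Theorem 3.1.** *For all integers $k,t\ge1$ there is a constant $C_{k,t}$, and for every $\epsilon\in(0,1)$ a constant $C=C(k,t,\epsilon)$, such that the following holds. For every bipartite graph with*

$$d\ \ge\ C_{k,t}\,\epsilon^{-4t(k+1)-5}$$

*and every $N\le|V|/2$, CARE returns lists of at most $N$ items per user with*

$$\mathbb E[\mathrm{recall}]\ \ge\ \mathbb E[\mathrm{OPT}_{k,t}]-\epsilon .$$

*The expectations are over the split and the final sampling of the lists. The running time is $\exp(\beta^C)\cdot n^{O(1)}$, with an absolute exponent of $n$.*

The time is polynomial for $\beta\le(\log n)^{1/C}$, and is $\exp(n^{o(1)})$ for $\beta=n^{o(1)}$.

To see the obstacle, note that a test can be approximated by a matrix that is constant on blocks, with errors on a small fraction of all pairs. That fraction must be well below $1/\beta$, or the errors swamp the lists. This approximation uses a number of node types that is polynomial in $\beta$, and learning it in one step leads to a degree bound that grows with $\beta$. CARE avoids this in three steps.

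1. Relative to any block model already found, a *constant* number of new types per cell determines the benchmark on almost all of the model's mass (Lemma 4.1). If they do not determine it on the training edges, the model can be improved.
2. We improve the model while capping the log-likelihood ratio of each edge at $O(\log\beta)$. This takes $O(\log\beta)$ rounds. Edges that come near the cap lie in a set small enough to be recommended outright (Lemma 4.2).
3. The final partition stores $O(\log\beta)$ bits per node, so arbitrary functions of it could overfit. We restrict every update to have bounded geometric complexity. The total weight of the updates and the margin at which we use them are both of order $\log\beta$, and these factors cancel (Lemma 4.3).

The only expensive operation is a search over embeddings of the cells. The next theorem indicates that such a cost is inherent. In it, $o(1)$ tends to zero as $\beta\to\infty$, uniformly in $n$.

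**Theorem 3.2.** *For every integer $d_0\ge1$ there are $\gamma>0$ and arbitrarily large $\beta$ with the following property. For infinitely many $n$, the least of which is at most $\beta^{1/\gamma}$, there are $U,V,N$ with $|V|/N=\beta$ and two distributions, planted and null, on graphs with $d\ge d_0$, such that:*

1. *Under the planted distribution, $\mathbb E[\mathrm{OPT}_{58,1}]\ge0.9$.*
2. *Under the null distribution, every recommender has expected recall at most $1/2+o(1)$.*
3. *Every polynomial of degree at most $\beta^\gamma$ in the adjacency entries has the same expectation under both distributions.*
4. *The planted embeddings are indexed by sign variables, and recommending a given edge is a 3-XOR equation in them. For every null graph, a sum-of-squares refutation of these equations needs degree $\Omega(\beta^\gamma/\log n)$.*

A recommender that loses at most $0.3$ against $\mathrm{OPT}_{58,1}$ distinguishes the two distributions with constant advantage: split the edges, run it, and measure its recall. Degree $D$ is commonly used as a proxy for time $\exp(\widetilde\Theta(D))$ [22]. On that reading, for large $d_0$ and $\beta\ge(\log n)^{O(1)}$, both theorems point to time $\exp(\beta^{\Theta(1)})$. The proxy is a heuristic with known exceptions [18], and it is not part of our claims.

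## 4 A GENERAL SOLUTION: CARE

In this section $\epsilon\le1/8$, and the constants $C$ depend only on $k$ and $t$. Theorem 3.1 is obtained by running the algorithm with one eighth of the target error.

### 4.1 Algorithm

Let $\mathcal R'=\mathcal R(k+1,\,t(k+2)^2)$. An *atom* is a matrix $\mathbf T\circ xy^\top$ with $\mathbf T\in\mathcal R'$, $x\in\{\pm1\}^U$ and $y\in\{\pm1\}^V$. Let $\mathcal H$ be the convex hull of the atoms. It is symmetric about zero and contains $\mathcal R(k,t)$.

A *partition* $\Pi$ divides $U$ into cells and $V$ into cells. A *block* is the product of a user cell and an item cell. The *tables* $\mathcal T(\Pi)$ are the members of $\mathcal R'$ that are constant on every block.

We use two standard facts [2, 29].

- There are an absolute constant $c_0\in(0,1]$ and a deterministic polynomial-time algorithm, due to Alon and Naor, that finds sign vectors $x,y$ for which $x^\top\mathbf Xy$ is at least $c_0$ times its maximum over sign vectors.
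- By Grothendieck's inequality, a matrix of max-norm at most 1 lies in twice the convex hull of the sign matrices $xy^\top$.

Let $K=\lceil C\epsilon^{-t(k+1)}\rceil$ be the integer supplied by Lemma 4.1 below, and set

$$\eta=\frac{c_0\epsilon}{2K^2},\qquad\Lambda=\ln\frac\beta\epsilon,\qquad\varphi(x)=-\ln\!\left(e^{-x}+e^{-3\Lambda}\right).$$

The function $\varphi$ is a smooth version of $\min(x,3\Lambda)$.

CARE (CApped REfinement) maintains a score matrix $\mathbf F$, from which it computes

$$\mathbf L[u,v]=\mathbf F[u,v]-\ln\Big(\frac1{|V|}\sum_{v'}e^{\mathbf F[u,v']}\Big),\qquad\mathbf A=\varphi'(\mathbf L), \tag{2}$$

$$\omega_u=\sum_v\mathbf A[u,v]\,\mu_S[u,v],\qquad\nu[u,v]=\omega_u\frac{e^{\mathbf L[u,v]}}{|V|},\qquad\boldsymbol\Delta=\mathbf A\circ\mu_S-\nu. \tag{3}$$

Here $\mathbf A$ discounts edges that have reached the cap. The matrix $\nu$ is the current model of the remaining edges, and $\boldsymbol\Delta$ is its residual.

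**Algorithm 1: CARE**

**Input:** $U,V,S,N$ and parameters $k,t,\epsilon$.
**Output:** a list for every user.

1. Set $\mathbf F\leftarrow0$ and $\Pi\leftarrow\{U,V\}$.
2. Compute $\mathbf L$ and $\boldsymbol\Delta$ by Eq. (2) and (3).
3. Run the Alon–Naor algorithm on $\mathbf T\circ\boldsymbol\Delta$ for every $\mathbf T\in\mathcal T(\Pi)$. Let $\mathbf H=\mathbf T\circ xy^\top$ be the atom found with the largest $\langle\boldsymbol\Delta,\mathbf H\rangle$.
4. If $\langle\boldsymbol\Delta,\mathbf H\rangle\ge2\eta$, set $\mathbf F\leftarrow\mathbf F+\eta\mathbf H$, split each cell by the signs of $x$ or $y$, and go to Line 2.
5. Set $\mathbf Q\leftarrow\mathrm{clip}(\mathbf L/\Lambda-1)$.
6. Maximize $\langle\mu_S,\min(1,\mathbf P+\mathbf Q)\rangle$, to additive error $\epsilon$, over feasible matrices
$$\mathbf P=\sum_{\mathbf T\in\mathcal T(\Pi)}\mathbf T\circ\mathbf X_{\mathbf T}\qquad\text{with}\qquad\sum_{\mathbf T}\|\mathbf X_{\mathbf T}\|_{\max}\le K^2 .$$
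7. Set $\mathbf G\leftarrow\min(1,\mathbf P+\mathbf Q)$. Sample lists of at most $N$ items that contain each pair $(u,v)\notin S$ with probability $\mathbf G[u,v]/(1+\epsilon)$.

Line 6 is a semidefinite program. The matrices $\mathbf F$ and $\mathbf L$ are always constant on the blocks of $\Pi$. As usual, we count real arithmetic operations.

### 4.2 Analysis

The first lemma is the geometric step. Its constant $K$ does not depend on the number of cells or on the weights of the blocks.

**Lemma 4.1.** *Let $\Pi$ be a partition. Let $\nu[u,v]=\omega_u\mathbf M[u,v]$ have total mass at most 1, where $\omega\ge0$ and $\mathbf M\ge0$ is constant on blocks. For every $\mathbf R\in\mathcal R(k,t)$ there are 0/1 matrices $\mathbf R^-$ and $\mathbf Z$ with*

$$\mathbf R^-\le\mathbf R\le\mathbf R^-+\mathbf Z\qquad\text{and}\qquad\langle\nu,\mathbf Z\rangle\le\epsilon .$$

*Each of them is a sum of $K^2$ matrices $\mathbf T\circ xy^\top$, where $\mathbf T\in\mathcal T(\Pi)$, the vectors $x,y$ have 0/1 entries, and $K=\lceil C\epsilon^{-t(k+1)}\rceil$.*

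The second lemma shows that CARE is competitive on the training edges.

**Lemma 4.2.** *Algorithm 1 makes at most $4\Lambda/\eta^2$ updates. When it stops:*

1. *both $\mathbf L/\Lambda$ and $\mathbf P$ lie in $(8/\eta)\mathcal H$;*
2. *every row of $\mathbf Q$ sums to at most $\epsilon N$;*
3. *$\langle\mu_S,\mathbf G\rangle\ge\langle\mu_S,\mathbf R\rangle-5\epsilon$ for every feasible $\mathbf R\in\mathcal R(k,t)$.*

The radius $8/\eta$ does not involve $\beta$. The third lemma therefore transfers the guarantee to the test edges at a degree independent of $\beta$.

**Lemma 4.3.** *For $a\ge1$, let $\mathcal G_a$ be the set of matrices $\min(1,\mathbf P+\mathrm{clip}(\mathbf Y-1))$ with $\mathbf P,\mathbf Y\in a\mathcal H$. If $d\ge k+2$, then*

$$\mathbb E\sup_{\mathbf G\in\mathcal G_a}|\langle\mu_S-\mu_{S'},\mathbf G\rangle|\le Ca\sqrt{\frac{\ln d}{d}} .$$

## 5 A LOWER BOUND FOR SELECTIVE LISTS

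An edge has two endpoints, and equations in two sign variables can be attacked by spectral methods. We make a dot product evaluate equations in *three* sign variables. Each endpoint stores a weighted sum of many shared signs, and along an edge all terms but one cancel. The main work is to keep the stored signs changing along paths, so that small sets of equations are independent.

### 5.1 Construction

Set $\lambda=6d_0$, $q=7(48\lambda^2)^4$ and $r=q^3$. Let $h$ be a large integer. Let $A_0$ be the set of integers $\pm\prod_pp^{n_p}$, where $p$ runs over the primes below $q$ and $0\le n_p<2q^2r$. Define $A_1$ in the same way with the bound $2q^2r+q$. Then $jA_0\subseteq A_1$ for $0<|j|<q$, and

$$(|A_1|/|A_0|)^r\le\Big(1+\frac1{2qr}\Big)^{qr}\le2. \tag{4}$$

**Types.** A *color* is an element of $[r]\times[h]$, and $e_{j,i}$ is the unit vector of color $(j,i)$. A map $\pi:[r]\to[q]$ is *balanced* if it takes each value $q^2$ times.

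A *user type* consists of a balanced $\pi$, names $i_1,\dots,i_r\in[h]$, and numbers $a_1,\dots,a_r\in A_0$. It defines the line

$$g(z)=\sum_{j=1}^r(\pi(j)-z)\,a_j\,e_{j,i_j}.$$

An *item type* is a pair $(z,b)$ with $z\in[q]$ and $b=\sum_{j\notin J}b_je_{j,i_j}$. Here $J\subset[r]$ has size $q^2$, $i_j\in[h]$ and $b_j\in A_1$.

Two types are *adjacent* if $b$ is obtained from $g(z)$ by negating one nonzero entry. The color of that entry is the color of the pair. Let $T_U$ and $T_V$ be the two sets of types.

Every user type has exactly $D_U=q(r-q^2)$ neighbors. A neighbor of an item type is determined by three choices: the negated position $j\notin J$, a balanced $\pi$ with $\pi^{-1}(z)=J$, and the names and numbers on $J$. Let $D_V$ be the number of such choices. Some are invalid, because a number forced outside $J$ may fail to lie in $A_0$. Direct counting and Eq. (4) give

$$\frac{|T_V|D_V}{|T_U|D_U}=\Big(\frac{|A_1|}{|A_0|}\Big)^{r-q^2}\le2 .$$

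**Nodes.** For a large integer $M$, let $U$ contain $MD_U$ copies of each user type. Let $V_0$ contain $MD_V$ copies of each item type, and put $V=V_0\times\{\pm1\}$. Then $n\le5|U|$.

A *slot* is a pair in $U\times V_0$ whose types are adjacent. Every user has exactly $N=MD_UD_V$ slots. With constants depending on $d_0$,

$$\beta=2|T_V|/D_U=\Theta(h^{r-q^2}).$$

**Edges.** Let $E_0$ contain each slot independently with probability $\lambda/N$. Put $\ell_0=\lceil\log_2|T_V|\rceil$. Obtain $E_1$ by deleting every slot on a cycle of $E_0$ shorter than $2\ell_0$. Each slot $(u,v)\in E_1$ receives a label $\tau\in\{\pm1\}$ and becomes the edge $(u,(v,\tau))$.

Null labels are independent and uniform. For planted labels, draw independent uniform signs $x_u$, $y_v$ and $s_c$ for all users, elements of $V_0$ and colors. We call these signs the *variables*. For any pair $(u,v)$, write $w=g_u(z_v)-b_v$. A slot of color $c$ has the *clean label*

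$$x_u\,y_v\,\mathrm{sign}(s\cdot w)=x_u\,y_v\,s_c\,\mathrm{sign}(w_c). \tag{5}$$

Each clean label is flipped independently with probability $0.1$. This noise is included because exact equations could be solved by Gaussian elimination.

### 5.2 Analysis

**Lemma 5.1.** *For every value of the variables there is a 58-test whose ones are exactly the pairs $(u,(v,\tau))$ such that $(u,v)$ is a slot with clean label $\tau$.*

Each slot involves three variables. A variable is *odd* in a set of slots if it is involved in an odd number of them.

**Lemma 5.2.** *With probability at least $1-2/|T_V|$, every nonempty $B\subseteq E_1$ with $|B|\le h/q$ has more than $|B|/(20\log_2n)$ odd variables.*

Lemma 5.1 gives the first part of Theorem 3.2, and Lemma 5.2 gives the last two.

## 6 RELATED WORK

**Bipartite Network Embedding.** BiNE [12] trains vectors on random walks. GEBE [32] preserves multi-hop similarity and proximity by spectral methods. Both are evaluated by top-$N$ recommendation. We take the task and the split from [32], but measure recall over all test edges, whereas [32] averages its metrics over users.

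**Collaborative Filtering.** Guarantees for sparse data are known under mixture models [20] and latent variable models [6]. Without a model, the closest work is that of Srebro, Alon and Jaakkola [28], whose counting argument we use in Lemma 4.3. It does not supply an efficient algorithm. Efficient agnostic algorithms are known for matrices of bounded norm [29] and for decomposable classes, including orderings [16]. Hatami, Hosseini and Lovett [15] show that matrices of sign-rank three can have very small discrepancy, so these norm bounds do not follow from low dimension.

**Regularity and Boosting.** Homogeneous partitions for semialgebraic relations appear in [3, 10]. Lemma 4.1 is a version relative to an arbitrary block model, proved with cuttings [7, 23]. Refining by a correlated test comes from weak regularity [11] and its boosting form [30]. Scott [26] uses a truncated potential to deal with dense spots in sparse graphs. Margin bounds for ensembles are due to [24], and one-sided approximation is familiar from reliable learning [19]. Our contribution is to combine these ideas so that the number of refinements has no effect on the required degree.

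**Computational Barriers.** In general block models, the conjectured threshold for efficient detection can grow with the number of types [1], and low-degree bounds support this conjecture [21]. Theorem 3.1 shows that the degree needed to compete with real embeddings of fixed dimension stays bounded.

Random constraints on three variables underlie lower bounds for sparse halfspaces [9] and tensor completion [4], where each example names three coordinates. Our examples name only two nodes. Recovering one stored sign from a difference of two sums is borrowed from private information retrieval [8]. Our determinant test for a single changed entry is related to the sign-rank bounds for Hamming distance in [13].

## 7 CONCLUSION

For fixed $k$ and $\epsilon$, one constant average degree suffices to match the top-$N$ recall of the best $k$-dimensional embedding up to $\epsilon$, in time $\exp(\beta^C)\,\mathrm{poly}(n)$. Low-degree and sum-of-squares bounds in dimension 58 indicate that this form of running time is necessary. It remains open to find the best dependence of the degree on $k$ and $\epsilon$, and to derive the lower bound from a standard hardness assumption.

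## A PROOFS

**Proof of Lemma 4.1.** We need the weighted cutting lemma.

**Theorem A.1 ([7, 23]).** *For any finite family of hyperplanes in $\mathbb R^\kappa$ with nonnegative weights and any $\epsilon'\in(0,1)$, the space can be divided into $O_\kappa(\epsilon'^{-\kappa})$ possibly unbounded simplices such that the hyperplanes meeting the interior of any one simplex have at most an $\epsilon'$ fraction of the weight.*

Given finitely many points, intersect these simplices with a large cube and triangulate. Move each point slightly into the interior of a simplex, and then shrink every simplex slightly. Thus, after an arbitrarily small perturbation, the points are covered by $O_\kappa(\epsilon'^{-\kappa})$ *closed, bounded* simplices, each meeting at most an $\epsilon'$ fraction of the weight. We may take all their vertices to be nonzero.

Set $\epsilon'=\epsilon/(t(k+3))$ and consider one of the $t$ tests. Raise its thresholds slightly and absorb them into an extra coordinate. The test becomes $\mathbb 1[x_u\cdot y_v>0]$ with $x_u,y_v\in\mathbb R^{k+1}$ and all products nonzero. All perturbations below are small enough to preserve the signs of nonzero products.

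*Items.* Within one item cell, the weights $\nu[\cdot,v]$ do not depend on $v$. Apply the covering statement to the points $y_v$ of this cell and the hyperplanes $x_u^\perp$ with these weights. Each item $v$ receives a simplex $Y_v\ni y_v$. Call $(u,v)$ *bad* if $x_u^\perp$ meets $Y_v$. Bad pairs have at most an $\epsilon'$ fraction of the mass of each column, so their total mass is at most $\epsilon'$.

*Users.* Within one user cell, the rows of $\nu$ are multiples of a common row $\mathbf M[u,\cdot]$. For each item $v$ and each of the $k+2$ vertices $y$ of $Y_v$, take the hyperplane $y^\perp$ with weight $\mathbf M[u,v]$. Apply the covering statement to the points $x_u$ of the cell, obtaining simplices $X_u\ni x_u$. Also call $(u,v)$ bad if $y^\perp$ meets $X_u$ for some vertex $y$ of $Y_v$. This adds mass at most $(k+2)\epsilon'$.

Suppose $(u,v)$ is not bad. Then $x_u\cdot y$ has one strict sign over the vertices $y$ of $Y_v$, and this sign persists as $x_u$ moves through $X_u$. So all $(k+2)^2$ tests $\mathbb 1[x\cdot y>0]$, for vertices $x$ of $X_u$ and $y$ of $Y_v$, agree. Whenever these vertex tests agree, they equal the original test, because $x_u\cdot y_v$ is a convex combination of the vertex products.

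Do this for all $t$ tests. Let $\mathbf Z[u,v]=1$ if the vertex tests of some test disagree, and let $\mathbf R^-=\mathbf R\circ(1-\mathbf Z)$. Then

$$\mathbf R^-\le\mathbf R\le\mathbf R^-+\mathbf Z,\qquad\langle\nu,\mathbf Z\rangle\le t(k+3)\epsilon'=\epsilon .$$

Both $\mathbf Z$ and $\mathbf R^-$ are Boolean functions of the $t(k+2)^2$ vertex tests.

Within each cell, the tuple of $t$ simplices takes at most $K$ values. Number these values $1,\dots,K$, repeating one if necessary, and assign each node one number for its tuple. For $i,j\le K$, give every user the $i$-th tuple of its cell and every item the $j$-th tuple of its cell. Evaluating the Boolean function for $\mathbf Z$ gives a table $\mathbf T_{ij}\in\mathcal T(\Pi)$. Then

$$\mathbf Z=\sum_{i,j}\mathbf T_{ij}\circ x^{(i)}y^{(j)\top},$$

where $x^{(i)}$ and $y^{(j)}$ indicate the nodes numbered $i$ and $j$. The same argument applies to $\mathbf R^-$. □

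**Proof of Lemma 4.2.** Let $\Phi(\mathbf F)=\langle\mu_S,\varphi(\mathbf L)\rangle$, and move $\mathbf F$ in the direction of an atom $\mathbf H$. The first derivative of $\mathbf L[u,v]$ is $\mathbf H[u,v]$ minus the mean of $\mathbf H[u,\cdot]$ under the distribution $e^{\mathbf L[u,\cdot]}/|V|$. It lies in $[-2,2]$. The second derivative is minus the corresponding variance, and lies in $[-1,0]$.

Hence the first derivative of $\Phi$ is $\langle\boldsymbol\Delta,\mathbf H\rangle$. Since $0\le\varphi'\le1$ and $|\varphi''|\le1/4$, its second derivative is at least $-2$. Each update therefore increases $\Phi$ by at least $2\eta^2-\eta^2=\eta^2$. Initially $\Phi\ge-1\ge-\Lambda$, and always $\Phi\le3\Lambda$. So there are at most $4\Lambda/\eta^2$ updates.

*Part 1.* The bound on the updates gives $\mathbf F/\Lambda\in(4/\eta)\mathcal H$. The logarithm in Eq. (2), divided by $\Lambda$, depends only on $u$ and has absolute value at most $4/\eta$. As a matrix, it too lies in $(4/\eta)\mathcal H$. Thus $\mathbf L/\Lambda\in(8/\eta)\mathcal H$. Grothendieck's inequality gives $\mathbf P\in2K^2\mathcal H$, and $2K^2\le8/\eta$.

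*Part 2.* Each row of $e^{\mathbf L}$ has mean 1. At most $e^{-\Lambda}|V|=\epsilon N$ entries in a row can therefore have $\mathbf L>\Lambda$, and $\mathbf Q$ vanishes elsewhere.

*Part 3.* Apply Lemma 4.1 to $\mathbf R$ with the final $\Pi$ and $\nu$. By the stopping rule,

$$\langle\boldsymbol\Delta,\mathbf T\circ xy^\top\rangle\le2\eta/c_0=\epsilon/K^2$$

for all tables $\mathbf T$ and all sign vectors $x,y$. By convexity this also holds for 0/1 vectors. Hence $\langle\boldsymbol\Delta,\mathbf Z\rangle\le\epsilon$, and

$$\langle\mu_S,\mathbf A\circ\mathbf Z\rangle=\langle\boldsymbol\Delta,\mathbf Z\rangle+\langle\nu,\mathbf Z\rangle\le2\epsilon .$$

Wherever $\mathbf Q<1$ we have $\mathbf L<2\Lambda$, so $\mathbf A=1/(1+e^{\mathbf L-3\Lambda})\ge1/2$. Thus $1-\mathbf Q\le2\mathbf A$ everywhere. Checking the three cases $\mathbf R^-=1$, $\mathbf R=0$ and $\mathbf R^-<\mathbf R$ entrywise gives

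$$\min(1,\mathbf R^-+\mathbf Q)\ \ge\ \mathbf R-(1-\mathbf Q)\circ\mathbf Z\ \ge\ \mathbf R-2\mathbf A\circ\mathbf Z .$$

The matrix $\mathbf R^-$ is feasible because $\mathbf R^-\le\mathbf R$. By Lemma 4.1 it has the form required in Line 6. The optimum of Line 6 is therefore at least $\langle\mu_S,\mathbf R\rangle-4\epsilon$, and the solver loses at most $\epsilon$ more. □

**Proof of Lemma 4.3.** On the edge set $E$, a $(k+1)$-test is determined by the signs of $dn$ quadratic polynomials in at most $(k+2)n$ variables. Raising the thresholds slightly makes all signs nonzero.

Warren's theorem [31] states that $m$ polynomials of degree at most 2 in $p\le m$ variables have at most $(8em/p)^p$ nonzero sign patterns. Including the Boolean function and the sign vectors, the atoms have at most $(Cd)^{Cn}$ distinct restrictions to $E$.

We now use standard properties of Rademacher complexity [27, Chapter 26], for $|S|$ or $|S'|$ independent uniform edges of $E$. By Massart's lemma, the atoms have complexity at most $\zeta=C\sqrt{\ln d/d}$. Taking the convex hull does not change the complexity. Composing with a 1-Lipschitz function does not increase it, and it is subadditive over sums of classes. So $\mathcal G_a$ has complexity at most $2a\zeta$.

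By symmetrization, the expected largest deviation between the sample mean and the mean over $E$ is $O(a\zeta)$. This deviation is a convex function of the sum of the sampled indicator vectors. By Hoeffding's comparison [17, Theorem 4], whose proof applies to vector sums, its expectation is no larger for sampling without replacement. Each of $S$ and $S'$ is a uniform subset of $E$, so the triangle inequality finishes the proof. □

**Proof of Theorem 3.1.** Let $a=8/\eta$, and let $\Xi$ be the supremum in Lemma 4.3. The class $\mathcal G_a$ does not depend on the split. It contains $\mathbf G$ by Lemma 4.2, and it contains $\mathcal R(k,t)$ by taking $\mathbf Y=0$. For the matrix $\mathbf R$ attaining $\mathrm{OPT}_{k,t}$,

$$\langle\mu_{S'},\mathbf G\rangle\ge\langle\mu_S,\mathbf G\rangle-\Xi\ge\langle\mu_S,\mathbf R\rangle-5\epsilon-\Xi\ge\mathrm{OPT}_{k,t}-5\epsilon-2\Xi .$$

Since $a=O(\epsilon^{-2t(k+1)-1})$, the assumed bound on $d$ gives $\mathbb E\,\Xi\le\epsilon$.

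By Part 2 of Lemma 4.2, $\mathbf G/(1+\epsilon)$ is feasible. To carry out Line 7, lay out one user's probabilities as consecutive half-open intervals in $[0,N)$. Select those containing a point of $\theta+\mathbb Z$, where $\theta$ is uniform in $[0,1)$. This gives at most $N$ items with the required marginals. Division by $1+\epsilon$ loses at most $\epsilon$, so the expected total loss is at most $8\epsilon$.

Each update at most doubles the number of cells. Each side therefore has at most $\kappa=2^{4\Lambda/\eta^2}\le\beta^{C_1}$ cells, where $C_1=C_1(k,t,\epsilon)$. There are at most $2^{\kappa^2}$ block-constant 0/1 matrices. Such a matrix belongs to $\mathcal R'$ exactly when its restriction to one node per cell does. This is an existential statement with $O(\kappa)$ real variables and $O(\kappa^2)$ quadratic polynomials, decidable in time $\exp(\mathrm{poly}(\kappa))$ [5].

The remaining work, including the bounded semidefinite program in Line 6, is polynomial in $n$, $2^{\kappa^2}$ and $1/\epsilon$. The total is $\exp(\beta^C)n^{O(1)}$. □

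**Proof of Lemma 5.1.** Choose algebraically independent reals $\xi_c$, one for each color. For $(u,v)\in U\times V_0$, write $g=g_u(z_v)$, $b=b_v$ and $w=g-b$. Define

$$P(u,v)=\sum_c\xi_c^3\,(g_c^2-b_c^2)+\sum_{c<c'}w_cw_{c'}(\xi_c-\xi_{c'})^2 .$$

Consider the integer coefficients of $\xi_c^3$ and $\xi_c\xi_{c'}$. They show that $P=0$ exactly when $g_c=\pm b_c$ for all $c$ and $w$ has at most one nonzero entry. This means that either $(u,v)$ is a slot or $w=0$.

Give the pair $(u,(v,\tau))$ the score

$$\tau\,x_uy_v\,(s\cdot w)-\Gamma\,P(u,v)^2 .$$

For large $\Gamma$, the score is negative whenever $P\ne0$. It is zero when $w=0$. On a slot, it is positive exactly when $\tau$ is the clean label.

It remains to bound the rank. For $i=0,1,2$, put $W_i=\sum_c\xi_c^iw_c$ and $B_i=\sum_c\xi_c^ib_c$. The second sum in $P$ equals $W_0W_2-W_1^2$. For fixed $u$, each $W_i$ is an affine function of $z=z_v$ minus $B_i$. Hence $P(u,\cdot)$ lies in the span of the ten functions

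$$1,\ z,\ z^2,\quad B_i,\ zB_i\ \ (i=0,1,2),\quad B_0B_2-B_1^2-\sum_c\xi_c^3b_c^2 ,$$

none of which depends on $u$. Its square lies in the span of their 55 pairwise products. The first term of the score lies in the span of $\tau y_v$, $\tau y_vz$ and $\tau y_v(s\cdot b)$. The score matrix thus has rank at most 58. □

**Proof of Lemma 5.2.** We first study colors along random walks, and then count subgraphs.

*Random walks.* Start at a uniform item type, with parameters $z$ and $J$. One *round* consists of two steps, which choose uniformly among the $D_V$ and then the $D_U$ choices of Section 5.1. We ignore the numbers $a_j,b_j$ and their validity, since they do not affect colors. Explicitly, a round does the following.

- It selects a uniform position outside $J$. It draws a balanced $\pi$ with $\pi^{-1}(z)=J$, and fresh names on $J$.
- It draws $z'\in[q]$ and erases the names on $J'=\pi^{-1}(z')$. It then selects a uniform position outside $J'$.

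Each selection outputs a color, namely the position and its current name. Given $z'\ne z$, the set $J'$ is a uniform $q^2$-subset of $[r]\setminus J$.

Run any number of independent walks of prescribed lengths, one after another, with $\ell$ rounds in total and $2\ell\le h/q$. We claim that

$$\Pr[\text{at most }1.2\ell\text{ distinct colors are output}]\le2^\ell(7/q)^{\ell/4}. \tag{6}$$

Regard each drawing of a name as a *token*, which lives until it is erased. Mark a token when it is first selected, and reveal its name only then. A round is *crowded* if it begins with at least $q^2$ marked live tokens in the current walk. A round is *unlucky* in any of three cases.

- It is not crowded and selects a marked token. Given the past, this has probability at most $2q^2/(r-q^2)\le5/q$.
- It is crowded and erases fewer than $q/2$ marked tokens. Given $z'\ne z$, the number of previously marked tokens erased is hypergeometric, with mean at least $q$ and variance at most its mean. By Chebyshev's inequality, the probability is at most $1/q+4/q$.
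- It marks a new token whose color has already been output. This has probability at most $2\cdot2\ell/h\le2/q$.

The past determines which of the first two cases is possible. Each round is therefore unlucky with conditional probability at most $7/q$.

At most $2\ell$ tokens are ever marked, so at most $4\ell/q\le0.15\ell$ rounds are crowded but not unlucky. A round that is neither crowded nor unlucky outputs two new colors. In the event of Eq. (6), there are at most $0.6\ell$ such rounds. At least $\ell/4$ rounds must then be unlucky, and a union bound over their positions proves Eq. (6).

*Counting.* Suppose $B$ violates the lemma and has $\rho\le|B|/(20\log_2n)$ odd variables. Decompose $B$ into edge-disjoint cycles and at most $\rho/2$ paths. Remove at most $\rho$ end edges so that all paths begin and end in $V_0$, and discard empty paths. Let $2\ell$ edges remain. Then $\rho\le\ell/(9\log_2n)$.

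At most $2\rho$ colors now occur an odd number of times. The number of distinct colors is therefore at most $\ell+\rho\le1.2\ell$. Every cycle has at least $\ell_0$ rounds. Moreover $\ell\ge\ell_0$: if $\rho=0$ there is a cycle, and otherwise $\ell\ge9\log_2n$.

Fix $\ell$. There are at most $3^\ell$ ways to list the lengths of the walks and declare each a path or a cycle. Including the choice of copies, each round has $N^2$ choices. The start of a path contributes a factor $|V_0|\le n$. The start of a cycle contributes only $|V_0|/(MD_V)=|T_V|$, because the copy chosen in its last step is forced.

The path factors multiply to at most $n^{\ell/(18\log_2n)}\le2^\ell$. The cycle factors also multiply to at most $2^\ell$, since $|T_V|\le2^{\ell_0}$. Eq. (6) bounds the fraction of choices with few colors. A given set of $2\ell$ distinct slots lies in $E_0$ with probability $(\lambda/N)^{2\ell}$. The expected number of such configurations is at most

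$$3^\ell\cdot4^\ell\cdot\lambda^{2\ell}\cdot2^\ell(7/q)^{\ell/4}=2^{-\ell}.$$

Summing over $\ell\ge\ell_0$ gives at most $2/|T_V|$. □

**Proof of Theorem 3.2.** By the cycle count above, the expected number of deleted slots is at most $\sum_{\ell<\ell_0}2\ell\,|T_V|\,\lambda^{2\ell}=\beta^{O(1)}$. This is at most $n^{1/2}$ once $M$ exceeds a fixed power of $\beta$. Take any such $M$.

With probability $1-o(1)$, the conclusion of Lemma 5.2 holds, at most $n^{0.6}$ slots are deleted, and $|E_1|=(1+o(1))\lambda|U|\ge d_0n$. Condition both distributions on this event, which depends only on $E_0$. Choose $\gamma$ small enough that $\beta^\gamma\le h/q$ and the least admissible $n$ is at most $\beta^{1/\gamma}$.

*Part 1.* The test of Lemma 5.1 has exactly $N$ ones in each row. It contains every edge whose label was not flipped, so its expected recall is $0.9$.

*Part 2.* We may drop the conditioning at a cost of $o(1)$. Label all slots of $E_0$ uniformly, and give them independent uniform priorities in $[0,1]$. Realize $S$ as the $\lfloor0.6|E_1|\rfloor$ edges from $E_1$ with the smallest priorities. Let $S_0$ be the edges from $E_0$ with priority at most $0.6$, and let $S_0'$ be the rest. With probability $1-o(1)$, the sets $S$ and $S'$ differ from $S_0$ and $S_0'$ in at most $n^{2/3}$ edges.

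Fix $S_0$ and the recommender's random bits. Inputs this close to $S_0$ produce at most $\exp(O(n^{2/3}\log n))$ different outputs. Every slot not used by $S_0$ enters $S'_0$ independently with probability $(0.4+o(1))\lambda/N$, and has a uniform label. For fixed lists of length $N$, the number of hits in $S_0'$ is thus a sum of independent indicators with mean at most $(0.2+o(1))\lambda|U|$.

By the Chernoff bound, the sum exceeds this value by $n^{0.9}$ with probability $\exp(-\Omega(n^{0.8}))$. A union bound covers all the outputs. Since $|S'|=(0.4+o(1))\lambda|U|$, the recall is at most $1/2+o(1)$ with probability $1-o(1)$.

*Part 3.* Fix $E_1$. Every nonempty set of at most $h/q$ slots has an odd variable. By Eq. (5), the product of its planted labels has mean zero. Hence any $h/q$ planted labels are independent and uniform. Each adjacency entry depends on at most one label, so every monomial of degree at most $h/q$ has the same expectation under both distributions.

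*Part 4.* An edge with label $\tau$ gives the equation $x_uy_vs_c=\tau\,\mathrm{sign}(w_c)$. We use the following result of Grigoriev and Schoenebeck [14, 25]. If every set $B$ of at most $D$ equations in a 3-XOR system has at least $\zeta|B|$ odd variables, then, for any right-hand sides, a sum-of-squares refutation needs degree $\Omega(\zeta D)$. Lemma 5.2 provides this hypothesis with $D=h/q$ and $\zeta=1/(20\log_2n)$. □
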